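\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{question}{Question}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Hs}{\mathcal H}
\newcommand{\D}{\mathsf D}
\newcommand{\Remp}{R_{\mathrm{emp}}}
\DeclareMathOperator{\dv}{div}

\title{Algorithmic Stability at Every Temperature:\\ A Meyer Inequality for Gibbs Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a moment inequality for sums of conditionally centered, Hilbert-valued functions of a dependent sample. The constants depend on the joint law only through the operator norm of the mixed differences of its log-density. This norm need not be small. In particular, no mixing condition, spectral gap or uniqueness of phase is required, and the inequality covers ferromagnets and the Sherrington--Kirkpatrick model at every positive temperature. The $L_p$ norm of the sum is controlled by a first-order square function with coefficient $\sqrt p$ and a second-order square function with coefficient $p$, both of which may be random and unbounded. The recent theorem of Nguyen-Cung and Nguyen is, up to its constant, the case of independent observations and bounded differences. We deduce that a uniformly $\gamma$-stable algorithm with losses in $[0,M]$, trained on one sample from such a law, has training error within $O(\gamma\log(1/\delta)+M\sqrt{\Lambda\log(1/\delta)/n})$ of its conditional risk, where $\Lambda$ measures the interaction. Strongly convex empirical minimization has conditional excess risk $O(\Lambda\log(1/\delta)/n)$. Both rates are optimal, including their dependence on $\Lambda$. We also obtain Meyer's inequality for the Kabanov--Skorokhod integral on Poisson space, for every $p\ge2$ and with linear growth in $p$.
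\end{abstract}

\begingroup
\small
\tableofcontents
\endgroup

\section{Introduction}\label{sec:intro}
Training data are often collected from units that influence each other, such as the members of a social network or the sites of a spatial field. The learner then sees a single realization of a large interacting system. Stability theory explains why an algorithm that reacts little to each observation does not overfit, but its sharp results assume independent observations. We ask how much of that assumption is needed.

Let $S=(Z_1,\ldots,Z_n)$ have law $\nu$ on $\mathcal Z^n$, and let $\nu_i^S$ be the conditional law of $Z_i$ given the remaining observations $S_{-i}$. For a loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R$, define the \emph{conditional risk} and the empirical risk by
\[
R_S(w)=\frac1n\sum_{i=1}^n\int\ell(w,z)\,\nu_i^S(\mathrm dz),\qquad \Remp(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i).
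\]
Thus $R_S(w)$ is the expected loss on a fresh draw at a random site, in the environment that was actually observed. For independent and identically distributed data it is the usual population risk. An algorithm $A$ is uniformly $\gamma$-stable \citep{be} if replacing one observation changes $\ell(A(S),z)$ by at most $\gamma$ for every $z$.

We write $a\lesssim a'$ if $a\le Ca'$ for a universal constant $C$, and $a\asymp a'$ if the reverse inequality also holds. High-probability statements have failure probability $\delta\in(0,1/e]$.

\subsection{High-probability generalization for dependent samples}
Suppose that $0\le\ell\le M$. For independent data, successive improvements by \citet{fv18,fv19}, \citet{bkz} and \citet{nn1,nn2} led to
\begin{equation}\label{eq:iid}
|R_S(A(S))-\Remp(A(S))|\lesssim\gamma\log(1/\delta)+M\sqrt{\frac{\log(1/\delta)}n}.
\end{equation}
This order is optimal \citep{dewa,nn2}.

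The available extensions assume that the dependence is weak. \citet{mr} and \citet{fu} treat stable algorithms on mixing sequences, and \citet{dddj} study learning under Dobrushin's condition. These works compare the empirical risk with the risk under the marginal law, and some form of weak dependence is necessary for that purpose. In the Curie--Weiss model below its critical temperature, each spin is uniform on $\{-1,1\}$, while the average spin is close to one of two nonzero values. Even a constant algorithm then has a gap of order one with respect to the marginal risk. The conditional risk follows the realized phase, so this example does not rule out~\eqref{eq:iid}.

\begin{question}\label{q1}
Does~\eqref{eq:iid} remain true for interacting observations at low temperature, where mixing fails and Lipschitz functions need not concentrate?
\end{question}

\subsection{High-probability excess risk bounds}
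Let the losses be $\lambda$-strongly convex and $L$-Lipschitz, and let $\widehat w_S$ minimize $\Remp$. For independent data, \citet{ssss} bounded the expected excess risk by a multiple of $L^2/(\lambda n)$. \citet{kz} obtained a high-probability version with an additional factor $\log n$, which was removed by \citet[Corollary~11]{nn2}. Dependence creates a further difficulty: the minimizer of $R_S$ is itself a function of the sample.

\begin{question}\label{q2}
Is $R_S(\widehat w_S)-\min_wR_S(w)$ of order $L^2\log(1/\delta)/(\lambda n)$ at every temperature, in every dimension, and without smoothness of the loss?
\end{question}

\subsection{Reduction to a divergence inequality}
With $g_i(S)=\ell(A(S),Z_i)$, the quantity $n(\Remp(A(S))-R_S(A(S)))$ differs by at most $n\gamma$ from
\begin{equation}\label{eq:G}
G(S)=\sum_{i=1}^n\bigl(g_i(S)-\E[g_i(S)\mid S_{-i}]\bigr).
\end{equation}
Gradients and randomized algorithms lead to the same sum with Hilbert-valued $g_i$. \citet[Theorem~1]{nn2} proved that $\|G\|_{L_p}\le15p\|\Omega\|_F$ when the coordinates are independent, each $g_i$ is centered given $Z_i$ and given $S_{-i}$, and the entries of the deterministic matrix $\Omega$ bound the effect of coordinate $j$ on $g_i$.

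Sums of the form~\eqref{eq:G} are known to be well behaved in some strongly dependent models. \citet{cj} proved a central limit theorem for them on lattices, and \citet{chat-est} bounded the second moment of the pseudo-likelihood score in spin glasses. \citet{dddk} obtained exponential bounds for that score when the absolute row sums of the interaction matrix are bounded. The method of exchangeable pairs \citep{chat-stein} also works at low temperature, but it uses the differences of the whole sum $G$. Its direct application to a stable algorithm gives a term $\sqrt{M\gamma\log(1/\delta)}$, even for independent data. At $\gamma=M/\sqrt n$ this is of order $n^{-1/4}$, whereas~\eqref{eq:iid} is of order $n^{-1/2}$.

The sum $G$ is a discrete analogue of the Gaussian divergence. The inequality of \citet{meyer} bounds the $L_p$ norm of that divergence by the $L_p$ norms of the vector field and its Jacobian, and \citet{cclz} showed that the constant grows linearly in $p$. No uniform bound on the Jacobian is needed there. Related Riesz transform estimates for products and groups are due to \citet{lp} and \citet{jmp}. On Poisson space the $L_2$ theory of the divergence is classical \citep{last}, and \citet{trauthwein} gives estimates for $1\le p\le2$.

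\begin{question}\label{q3}
Does $G$ satisfy a Meyer inequality, with random sensitivities and optimal growth in $p$, under an assumption on $\nu$ that allows phase transitions?
\end{question}

\section{Our contribution}\label{sec:results}

\subsection{Main theorem}
Let $\pi=\bigotimes_{i=1}^n\pi_i$ be a product probability measure on $\mathcal X=\prod_{i=1}^n\mathcal Z_i$, and let
\begin{equation}\label{eq:gibbs}
\nu(\mathrm ds)=e^{\Phi(s)}\pi(\mathrm ds)
\end{equation}
be a probability measure, with $\Phi$ measurable and bounded. The supremum of $|\Phi|$ enters none of our estimates, and arbitrary external fields can be absorbed in $\pi$. For $s=(z_i)$ and $s'=(z_i')$ in $\mathcal X$, let $s^{(i)}$ and $s^{(ij)}$ be obtained from $s$ by taking the indicated coordinates from $s'$. Put
\[
\partial_if=f(s)-f(s^{(i)}),\qquad\partial_i\partial_jf=f(s)-f(s^{(i)})-f(s^{(j)})+f(s^{(ij)})\quad(i\ne j).
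\]
The \emph{interaction matrix} $B(s,s')$ is the symmetric matrix with zero diagonal and entries $B_{ij}=\partial_i\partial_j\Phi$. We measure it by
\[
\kappa=\sup_{s,s'}\|B\|_{\mathrm{op}},\qquad\rho^2=\sup_{s,s'}\max_i\sum_jB_{ij}^2,\qquad b=\sup_{s,s'}\max_{i,j}|B_{ij}|,\qquad\Lambda=1+\kappa+\rho^2.
\]
Since $b\le\rho\le\kappa$, a bound on $\kappa$ controls all four parameters. For independent observations we take $\Phi=0$, so that $b=0$ and $\Lambda=1$.

Given $S\sim\nu$, draw the coordinates of $S'$ independently, with $Z_i'\sim\nu_i^S$. Write $\E'$ for expectation over $S'$ given $S$. Let $\Hs$ be a real separable Hilbert space with norm $\|\cdot\|$, and write $\|X\|_p=(\E\|X\|^p)^{1/p}$.

\begin{theorem}\label{thm:main}
Let $g_1,\ldots,g_n\in L_2(\nu;\Hs)$, and set
\[
V_1=\sum_{i=1}^n\E'\|\partial_ig_i\|^2,\qquad V_2=\sum_{i\ne j}\E'\|\partial_i\partial_jg_j\|^2.
\]
Then, for every $p\ge2$,
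\begin{equation}\label{eq:main}
\left\|\sum_{i=1}^n\bigl(g_i(S)-\E[g_i(S)\mid S_{-i}]\bigr)\right\|_p\le e^{3b}\left(16\sqrt{\Lambda p}\,\bigl\|V_1^{1/2}\bigr\|_p+6p\,\bigl\|V_2^{1/2}\bigr\|_p\right).
\end{equation}
\end{theorem}

This answers Question~\ref{q3}. Mixing criteria of Dobrushin type require a norm of the interaction to lie below a threshold. Theorem~\ref{thm:main} has no threshold, as the following examples illustrate. In both, $\xi$ maps $\mathcal Z$ into the unit ball of a Hilbert space, and $\Phi$ is given up to normalization.

\paragraph{Pairwise models.} Let $\Phi(s)=\sum_{i<j}J_{ij}\langle\xi(z_i),\xi(z_j)\rangle$, with $J$ symmetric and zero on the diagonal. This includes the Ising, Potts and $O(N)$ models. The matrix $B$ is the entrywise product of $J$ and the Gram matrix of the vectors $\xi(z_i)-\xi(z_i')$. Schur's inequality gives $\kappa\le4\|J\|_{\mathrm{op}}$, and $b\le4\max_{i,j}|J_{ij}|$. For the Sherrington--Kirkpatrick model at any fixed inverse temperature $\beta$, we therefore have $\Lambda\lesssim1+\beta^2$ and $b\le1$ with probability tending to one over the couplings. The absolute row sums of $J$ are of order $\beta\sqrt n$ in this model, so it matters that $\kappa$ retains the signs of the interactions.

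\paragraph{Mean-field models.} Let $\pi_i=\pi_1$ for all $i$, let $\bar\xi=\frac1n\sum_i\xi(z_i)$, and let $\Phi(s)=n\Psi(\bar\xi)$, where $\nabla\Psi$ is $\beta$-Lipschitz. Then $b\le4\beta/n$ and $\kappa\le4\beta$, however many phases the model has. Each $\nu_i^S$ is within $O(\beta/n)$ in total variation of the law proportional to $e^{\langle\nabla\Psi(\bar\xi),\xi(z)\rangle}\pi_1(\mathrm dz)$. Up to this error, $R_S$ is the risk on a new individual who joins the observed population.

\subsection{Statistical and probabilistic consequences}
In this summary we assume $b\le1$. The full statements allow every $b$.

\paragraph{Generalization.} Corollary~\ref{cor:gen} answers Question~\ref{q1} with
\begin{equation}\label{eq:summary}
|R_S(A(S))-\Remp(A(S))|\lesssim\underbrace{\gamma\log(1/\delta)}_{\text{stability error}}+\underbrace{M\sqrt{\frac{\Lambda\log(1/\delta)}n}}_{\text{sampling error}}.
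\end{equation}
The interaction reduces the effective sample size to $n/\Lambda$ and leaves the order of the stability error unchanged. Corollary~\ref{cor:sharp} shows that this is the worst-case order in all parameters. The upper bound also holds for Hilbert-valued statistics, and its stability assumption is needed only in mean square over the replaced observation.

\paragraph{Excess risk.} Corollary~\ref{cor:erm} answers Question~\ref{q2} with
\[
R_S(\widehat w_S)-\min_wR_S(w)\lesssim\frac{\Lambda L^2\log(1/\delta)}{\lambda n}.
\]
Its proof uses the randomness of both square functions in~\eqref{eq:main}. We bound $V_1$ in terms of the excess risk itself, and we bound $V_2$ through a mean square estimate for the movement of the minimizer of $R_S$.

\paragraph{Markov fields and Poisson space.} Corollary~\ref{cor:classes} allows arbitrary dependence between a bounded number of classes of coordinates. It covers every Markov random field on a graph of bounded chromatic number. Corollary~\ref{cor:poisson} is Meyer's inequality on Poisson space for all $p\ge2$.

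\paragraph{Scope.} Our learning bounds concern the conditional risk, so they complement the marginal risk bounds for mixing processes. We do not claim that the factor $e^{3b}$ is optimal.

\subsection{Proof outline and organization}
The proof of \citet{nn2} uses independence in three places. The conditional expectations commute, the generator has a spectral gap, and the four samples $S,S^{(i)},S^{(j)},S^{(ij)}$ have the same law. For~\eqref{eq:gibbs}, the first and third properties fail and the gap can be exponentially small in $n$. We proceed in four steps.

\paragraph{Step 1: Symmetrize the squares.} We reweight the law of the four samples so that each corner plays the same role. This gives a Bochner identity with a curvature operator as its error term. Such identities for jump processes were used by \citet{bcdp} to obtain spectral gaps from positive curvature. We show that the curvature has norm at most a number $K$ of order $e^{5b}\Lambda$, whatever its sign.

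\paragraph{Step 2: Replace the inverse generator by a resolvent.} Let $\mathcal L$ be the Glauber generator. We write a test function as $f=(\mathcal L+K)\varphi$, following the treatment of negative curvature by \citet{bakry}. The shift absorbs the curvature and removes the need for a gap. The pairing of $G$ with $f$ splits into a first-order and a second-order term in $\varphi$.

\paragraph{Step 3: Build a weight from obstacle problems.} We use the variational decomposition of \citet{oss}, in the form developed by \citet{cclz} and \citet[Lemma~4]{nn2}. From the last paper we also take the observation that a mixed difference vanishes when its four corners avoid the exceptional set. Their interpolation argument averages over pairs with fixed weights and so needs deterministic sensitivities. We combine the exceptional sets at all dyadic heights into one function $\tau$ and prove a weighted $L_2$ estimate that does not involve the sensitivities.

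\paragraph{Step 4: Apply duality.} Cauchy--Schwarz with the weight $\tau$ bounds the second-order term. A standard $L_q$ energy estimate bounds the first-order term with the smaller factor $\sqrt p$.

\paragraph{Organization.} Section~\ref{sec:prelim} contains the preliminaries, Section~\ref{sec:proof} the proof, and Section~\ref{sec:sharp} the lower bound. The applications are stated in Section~\ref{sec:apps} and proved in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Conditional laws and the Glauber generator}
Let $N_i(s)=\int e^{\Phi(s^{(i)})}\pi_i(\mathrm dz_i')$, which does not depend on $z_i$. For every $s$ we use the version
\[
\nu_i^s(\mathrm dz_i')=e^{\Phi(s^{(i)})}\pi_i(\mathrm dz_i')/N_i(s).
\]
We write $\E_i'$ for integration over $z_i'$ with respect to $\nu_i^s$, all other variables being fixed. Because $\Phi$ is bounded, the laws of $S$, $S^{(i)}$ and $S^{(ij)}$ have bounded densities with respect to each other. All differences of $L_2$ functions below are therefore well defined and square-integrable.

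Let $\sigma_i$ exchange $z_i$ and $z_i'$. The law of $(S,Z_i')$ has density $e^{\Phi(s)+\Phi(s^{(i)})}/N_i(s)$ and is invariant under $\sigma_i$. Put
\[
\D_if=\E'\partial_if=f-\E[f\mid S_{-i}],\qquad\mathcal L=\sum_{i=1}^n\D_i.
\]
Since $\partial_ig$ changes sign under $\sigma_i$,
\begin{equation}\label{eq:dirichlet}
\E\langle\D_ig,f\rangle=\tfrac12\E\langle\partial_ig,\partial_if\rangle.
\end{equation}
In particular, $\mathcal L$ is bounded, self-adjoint and nonnegative on $L_2(\nu;\Hs)$.

A \emph{field} is a family $\phi=(\phi_i)_{i\le n}$ in which $\phi_i$ is a square-integrable $\Hs$-valued function of $(s,z_i')$. Its length at $s$ and its reflection are
\[
|\phi|=\Bigl(\sum_i\E'\|\phi_i\|^2\Bigr)^{1/2},\qquad\phi^\sigma=(\phi_i\circ\sigma_i)_{i\le n}.
\]
A \emph{kernel} is a family $k=(k_{ij})_{i\ne j}$ of bounded real functions of $(s,z_i',z_j')$. It acts on fields by $(k\phi)_i=\sum_{j\ne i}\E_j'[k_{ij}\phi_j]$.

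\subsection{A symmetric measure on squares}
For $i\ne j$, define
\[
a_{ij}=\frac{e^{B_{ij}}}{\E_j'e^{B_{ij}}},\qquad c_{ij}=\frac{e^{B_{ij}}}{(\E_i'e^{B_{ij}})(\E_j'e^{B_{ij}})},\qquad r_{ij}=\frac{1+a_{ij}+a_{ji}+c_{ij}}4.
\]
Note that $e^{-2b}\le a_{ij}\le e^{2b}$ and $0<r_{ij}\le e^{3b}$.

\begin{lemma}\label{lem:square}
The density of $\nu_j^{s^{(i)}}$ with respect to $\nu_j^s$ is $a_{ij}$. The law of $(S,Z_i',Z_j')$ weighted by $r_{ij}$ is invariant under $\sigma_i$ and $\sigma_j$, and $a_{ij}\,(r_{ij}\circ\sigma_i)=r_{ij}$.
\end{lemma}
\begin{proof}
We have $\Phi(s^{(ij)})-\Phi(s^{(j)})=\Phi(s^{(i)})-\Phi(s)+B_{ij}$. Integrating the exponential of this identity against $\nu_j^s$ gives
\begin{equation}\label{eq:N}
N_j(s^{(i)})/N_j(s)=e^{\Phi(s^{(i)})-\Phi(s)}\,\E_j'e^{B_{ij}},
\end{equation}
and the first assertion follows. The density of $(S,Z_i',Z_j')$ with respect to $\pi\otimes\pi_i\otimes\pi_j$ is
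\[
w=\frac{e^{\Phi(s)+\Phi(s^{(i)})+\Phi(s^{(j)})}}{N_i(s)N_j(s)}.
\]
By~\eqref{eq:N}, we have $w\circ\sigma_i=a_{ij}w$, $w\circ\sigma_j=a_{ji}w$ and $w\circ\sigma_i\circ\sigma_j=c_{ij}w$. Hence $r_{ij}w$ is the average of $w$ over the group generated by $\sigma_i$ and $\sigma_j$, and it is invariant. Dividing $(r_{ij}w)\circ\sigma_i=r_{ij}w$ by $w$ gives the last assertion.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and its consequences}\label{sec:proof}
Throughout this section, set
\[
K=13e^{5b}\Lambda,\qquad\mathcal A=\mathcal L+K.
\]
The operator $\mathcal A$ is invertible on $L_2(\nu;\Hs)$.

\subsection{Curvature and the Bochner identity}
The kernels of Lemma~\ref{lem:square} are nonlinear functions of the interaction. We control their linear parts by $\kappa$, keeping the signs, and their quadratic remainders by $\rho^2$.

\begin{lemma}\label{lem:kernel}
Let $k$ be any of the three kernels $(a_{ij}-1)$, $(a_{ji}-1)$ and $(c_{ij}-1)$. For every field $\phi$ and every $i$, we have pointwise
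\[
|k\phi|\le6e^{5b}\Lambda\,|\phi|,\qquad\sum_{j\ne i}\E_j'k_{ij}^2\le9e^{8b}\rho^2.
\]
\end{lemma}
\begin{proof}
Fix $s$ and a pair $i\ne j$. For $l\in\{i,j\}$ put $\alpha_l=\log\E_l'e^{B_{ij}}$. Jensen's inequality and $\log y\le y-1$ give $\E_l'B_{ij}\le\alpha_l\le\E_l'(e^{B_{ij}}-1)$. Hence
\[
|\alpha_l|\le e^b\,\E_l'|B_{ij}|,\qquad0\le\alpha_l-\E_l'B_{ij}\le\tfrac12e^b\,\E_l'B_{ij}^2.
\]
Each kernel has the form $k_{ij}=e^x-1$ with $x=B_{ij}-\epsilon\alpha_i-\epsilon'\alpha_j$, where $\epsilon,\epsilon'\in\{0,1\}$ do not depend on the pair. Let $\Theta_{ij}=B_{ij}^2+\E_i'B_{ij}^2+\E_j'B_{ij}^2$. Then $|x|\le3b$ and $x^2\le3e^{2b}\Theta_{ij}$. Using $|e^x-1-x|\le e^{3b}x^2/2$ and $|e^x-1|\le e^{3b}|x|$, we obtain
\begin{equation}\label{eq:taylor}
\bigl|k_{ij}-(B_{ij}-\epsilon\E_i'B_{ij}-\epsilon'\E_j'B_{ij})\bigr|\le2e^{5b}\Theta_{ij},\qquad k_{ij}^2\le3e^{8b}\Theta_{ij}.
\end{equation}
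Averaging $\sum_jB_{ij}^2\le\rho^2$ gives $\sum_j\E_j'\Theta_{ij}\le3\rho^2$, which proves the second assertion.

For the first, let $\chi$ be another field. The definition of $\kappa$, applied to the matrix $B(s,S')$, gives
\[
\Bigl|\E'\sum_{i\ne j}B_{ij}\langle\chi_i,\phi_j\rangle\Bigr|\le\kappa\,\E'\Bigl[\Bigl(\sum_i\|\chi_i\|^2\Bigr)^{1/2}\Bigl(\sum_j\|\phi_j\|^2\Bigr)^{1/2}\Bigr]\le\kappa|\chi||\phi|.
\]
Replacing $B_{ij}$ by $\E_i'B_{ij}$ on the left amounts to replacing each $\chi_i$ by $\E'\chi_i$, which does not increase $|\chi|$. The same holds for $\E_j'B_{ij}$ and $\phi$. The linear kernel in~\eqref{eq:taylor} therefore has norm at most $3\kappa$.

The symmetric nonnegative matrix $(B_{ij}^2)$ has row sums at most $\rho^2$, and hence operator norm at most $\rho^2$. The same argument gives $\E'\sum_{i\ne j}\Theta_{ij}\|\chi_i\|\|\phi_j\|\le3\rho^2|\chi||\phi|$. Thus $k$ has norm at most $3\kappa+6e^{5b}\rho^2\le6e^{5b}\Lambda$.
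\end{proof}

Define the \emph{curvature operator} on fields by
\[
(\mathsf Ru)_i=\E'u_i+\sum_{j\ne i}\E_j'[(1-r_{ij})u_j].
\]

\begin{lemma}\label{lem:bochner}
Let $g_1,\ldots,g_n,f\in L_2(\nu;\Hs)$. Put $u_i=\partial_ig_i$ and $G=\sum_i\D_ig_i$. Then
\begin{equation}\label{eq:bochner}
\E\langle G,\mathcal Lf\rangle=\frac14\sum_{i\ne j}\E\bigl[r_{ij}\langle\partial_i\partial_jg_j,\partial_i\partial_jf\rangle\bigr]+\sum_i\E\langle(\mathsf Ru)_i,\partial_if\rangle.
\end{equation}
Almost surely,
\begin{equation}\label{eq:curv}
|\mathsf Ru|\le K|u|,\qquad|(\mathsf Ru)^\sigma|\le K|u|+6e^{4b}\rho\,V_2^{1/2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:L2}
\sum_{i\ne j}\E\bigl[r_{ij}\|\partial_i\partial_jf\|^2\bigr]\le4\|\mathcal Af\|_2^2.
\end{equation}
\end{lemma}
\begin{proof}
The coordinates of $S'$ are independent given $S$, so
\[
\E\langle G,\mathcal Lf\rangle=\sum_i\E\langle\E'u_i,\partial_if\rangle+\sum_{i\ne j}\E\langle u_j,\partial_if\rangle.
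\]
Insert $1=(1-r_{ij})+r_{ij}$ in the second sum. The part with $1-r_{ij}$ combines with the first sum to give the curvature term. In the other part, $\partial_if$ is odd under $\sigma_i$, and $u_j-u_j\circ\sigma_i=\partial_i\partial_jg_j$ is odd under $\sigma_j$. Two applications of Lemma~\ref{lem:square} give
\[
\E[r_{ij}\langle u_j,\partial_if\rangle]=\tfrac12\E[r_{ij}\langle\partial_i\partial_jg_j,\partial_if\rangle]=\tfrac14\E[r_{ij}\langle\partial_i\partial_jg_j,\partial_i\partial_jf\rangle].
\]
This proves~\eqref{eq:bochner}.

By Lemma~\ref{lem:kernel}, the kernel $(1-r_{ij})$ has norm at most $6e^{5b}\Lambda$, which gives the first bound in~\eqref{eq:curv}. For the second, note that $(\E'u_i)\circ\sigma_i=(\D_ig_i)(s^{(i)})=\E'u_i-u_i$. Under $\sigma_i$, integration against $\nu_j^s$ becomes integration against $\nu_j^{s^{(i)}}$. Lemma~\ref{lem:square} therefore yields
\[
(\mathsf Ru)_i\circ\sigma_i=(\E'u_i-u_i)+\sum_{j\ne i}\E_j'[(a_{ij}-r_{ij})u_j]-\sum_{j\ne i}\E_j'[(a_{ij}-r_{ij})\,\partial_i\partial_jg_j].
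\]
The first field on the right has length at most $|u|$. Writing $a_{ij}-r_{ij}=(a_{ij}-1)+(1-r_{ij})$, we see from Lemma~\ref{lem:kernel} that the second has length at most $12e^{5b}\Lambda|u|$, and that $\sum_j\E_j'(a_{ij}-r_{ij})^2\le36e^{8b}\rho^2$. By Cauchy--Schwarz, the third has length at most $6e^{4b}\rho V_2^{1/2}$.

Finally, take $g_i=f$ for all $i$. By~\eqref{eq:curv} and~\eqref{eq:dirichlet}, the curvature term in~\eqref{eq:bochner} is at least $-K\sum_i\E\|\partial_if\|^2=-2K\E\langle\mathcal Lf,f\rangle$. Thus one quarter of the left side of~\eqref{eq:L2} is at most
\[
\|\mathcal Lf\|_2^2+2K\E\langle\mathcal Lf,f\rangle\le\|(\mathcal L+K)f\|_2^2.\qedhere
\]
\end{proof}

\subsection{Weighted estimates for the resolvent}
The next lemma is \citet[Lemma~4]{nn2} with $\mathcal A$ in place of the product Laplacian. We include the argument to show that it uses only reversibility.

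\begin{lemma}\label{lem:obstacle}
For $h\in L_2(\nu;\Hs)$ and $t>0$, there are $\psi,v\in L_2(\nu;\Hs)$ such that
\[
h=\psi+\mathcal Av,\qquad\nu\{v\ne0\}\le\|h\|_1/t,\qquad\|\psi\|_2^2\le t\|h\|_1.
\]
\end{lemma}
\begin{proof}
The functional $v\mapsto\frac12\E\langle\mathcal Av,v\rangle+t\|v\|_1-\E\langle h,v\rangle$ is continuous and strongly convex on $L_2(\nu;\Hs)$. Let $v$ be its minimizer and set $\psi=h-\mathcal Av$. Variations $v+\epsilon y$ with $\epsilon\downarrow0$ give $\E\langle\psi,y\rangle\le t\|y\|_1$ for all $y\in L_2(\nu;\Hs)$, so $\|\psi\|\le t$ almost everywhere. Variations $(1\pm\epsilon)v$ give $\E\langle\psi,v\rangle=t\|v\|_1$. It follows that $\psi=tv/\|v\|$ almost everywhere on $\{v\ne0\}$.

Let $\omega=\psi/\|\psi\|$, with $\omega=0$ where $\psi=0$. Then $\|\omega\|\le1$ and $\langle v,\omega\rangle=\|v\|$, which implies $\langle\partial_iv,\partial_i\omega\rangle\ge0$. By~\eqref{eq:dirichlet}, $\E\langle\mathcal Av,\omega\rangle\ge0$. Consequently,
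\[
\|\psi\|_1=\E\langle h,\omega\rangle-\E\langle\mathcal Av,\omega\rangle\le\|h\|_1.
\]
Both bounds follow, since $\|\psi\|\le t$ with equality on $\{v\ne0\}$.
\end{proof}

For the next two lemmas, fix $p\ge2$ and $q=p/(p-1)$. Let $f$ be bounded with $\|f\|_q\le1$, and put $\varphi=\mathcal A^{-1}f$. Since $(2-q)/q=1-2/p$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E[X^2Y^{2-q}]\le\|X\|_p^2\,\|Y\|_q^{2-q}\qquad\text{for }X,Y\ge0.
\end{equation}

\begin{lemma}\label{lem:second}
There is a bounded measurable function $\tau:\mathcal X\to[1,\infty)$ such that
\[
\E\tau(S)^q\le8p,\qquad\sum_{i\ne j}\E\bigl[r_{ij}\|\partial_i\partial_j\varphi\|^2\,\tau_{ij}^{q-2}\bigr]\le8p,
\]
where $\tau_{ij}=\max\{\tau(S),\tau(S^{(i)}),\tau(S^{(j)}),\tau(S^{(ij)})\}$.
\end{lemma}
\begin{proof}
For $q=2$, take $\tau=1$ and use~\eqref{eq:L2}. Suppose $q<2$ and let $Y=\|f(S)\|$. For each integer $l\ge0$, apply Lemma~\ref{lem:obstacle} at height $2^l$ to write $f\mathbf1_{\{Y>2^l\}}=\psi_l+\mathcal Av_l$. Put $E_l=\{v_l\ne0\}$ and $f_l=f\mathbf1_{\{Y\le2^l\}}+\psi_l$. Then
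\begin{equation}\label{eq:levels}
\varphi=\mathcal A^{-1}f_l+v_l,\qquad\nu(E_l)\le2^{-l}\E[Y\mathbf1_{\{Y>2^l\}}],\qquad\|f_l\|_2^2\le2\E[Y\min\{Y,2^l\}].
\end{equation}
Because $f$ is bounded, we may take $v_l=0$ for all large $l$. Define
\[
\tau(s)=\min\{2^k:k\ge0,\ s\notin E_l\text{ for every }l\ge k\}.
\]
If $\tau(s)=2^{l+1}$ with $l\ge0$, then $s\in E_l$. Summing a geometric series, and using $1-2^{-x}\ge x/2$ on $[0,1]$, gives
\[
\E\tau^q\le1+\sum_{l\ge0}2^{(l+1)q}\nu(E_l)\le1+4\,\E\Bigl[Y\sum_{l\ge0:\,2^l<Y}2^{l(q-1)}\Bigr]\le1+\frac8{q-1}\le8p.
\]

Let $t\ge1$ and $l=\lfloor\log_2t\rfloor$. On the event $\{\tau_{ij}\le t\}$, none of the four corners lies in $E_l$, so $\partial_i\partial_jv_l=0$. By~\eqref{eq:levels} and by~\eqref{eq:L2} applied to $\mathcal A^{-1}f_l$,
\[
\sum_{i\ne j}\E\bigl[r_{ij}\|\partial_i\partial_j\varphi\|^2\mathbf1_{\{\tau_{ij}\le t\}}\bigr]\le4\|f_l\|_2^2\le8\,\E[Y\min\{Y,t\}].
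\]
Multiply by $(2-q)t^{q-3}$ and integrate over $t\ge1$. On the left, the indicator integrates to $\tau_{ij}^{q-2}$. On the right, use
\[
(2-q)\int_0^\infty t^{q-3}\,y\min\{y,t\}\,\mathrm dt=\frac{y^q}{q-1}.
\]
The result is at most $8/(q-1)\le8p$.
\end{proof}

\begin{lemma}\label{lem:first}
For every field $U$,
\[
\sum_i\E\bigl[\|U_i\|\,\|\partial_i\varphi\|\bigr]\le\sqrt{2p/K}\,\bigl\||U|+|U^\sigma|\bigr\|_p.
\]
\end{lemma}
\begin{proof}
Let $\jmath(x)=\|x\|^{q-2}x$, with $\jmath(0)=0$, be the gradient of $\|x\|^q/q$. Away from the origin, the Hessian of this function is at least $(q-1)\|x\|^{q-2}$ times the identity. Integration along a segment gives, for $x\ne y$,
\[
\langle x-y,\jmath(x)-\jmath(y)\rangle\ge(q-1)\|x-y\|^2\max\{\|x\|,\|y\|\}^{q-2}.
\]
Pair the equation $\mathcal A\varphi=f$ with $\jmath(\varphi)\in L_2(\nu;\Hs)$. By~\eqref{eq:dirichlet} and H\"older's inequality,
\[
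K\|\varphi\|_q^q+\frac{q-1}2\sum_i\E\bigl[\|\partial_i\varphi\|^2m_i^{q-2}\bigr]\le\|\varphi\|_q^{q-1},\qquad m_i=\max\{\|\varphi(S)\|,\|\varphi(S^{(i)})\|\},
\]
where terms with $m_i=0$ are omitted. Hence $\|\varphi\|_q\le1/K$, and the sum on the left is at most $2pK^{1-q}$. Invariance under $\sigma_i$ and~\eqref{eq:holder} give
\[
\sum_i\E\bigl[\|U_i\|^2m_i^{2-q}\bigr]\le\E\bigl[(|U|^2+|U^\sigma|^2)\|\varphi(S)\|^{2-q}\bigr]\le K^{q-2}\bigl\||U|+|U^\sigma|\bigr\|_p^2.
\]
Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[\textnormal{\bfseries Proof of Theorem~\ref{thm:main}}]
Let $u_i=\partial_ig_i$, so that $|u|=|u^\sigma|=V_1^{1/2}$. By duality, it suffices to bound $\E\langle G,f\rangle$ for bounded $f$ with $\|f\|_q\le1$. Write $f=\mathcal L\varphi+K\varphi$ and $U=\mathsf Ru+\frac K2u$. Equations~\eqref{eq:bochner} and~\eqref{eq:dirichlet} give
\[
\E\langle G,f\rangle=\underbrace{\sum_i\E\langle U_i,\partial_i\varphi\rangle}_{T_1}+\underbrace{\frac14\sum_{i\ne j}\E\bigl[r_{ij}\langle\partial_i\partial_jg_j,\partial_i\partial_j\varphi\rangle\bigr]}_{T_2}.
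\]

\paragraph{The first-order term.} By~\eqref{eq:curv}, $|U|+|U^\sigma|\le3KV_1^{1/2}+6e^{4b}\rho V_2^{1/2}$. Apply Lemma~\ref{lem:first}, substitute the value of $K$, and use $\rho^2\le\Lambda$ and $\sqrt{2p}\le p$. This gives
\[
T_1\le16e^{5b/2}\sqrt{\Lambda p}\,\|V_1^{1/2}\|_p+2e^{3b/2}p\,\|V_2^{1/2}\|_p.
\]

\paragraph{The second-order term.} Take $\tau$ from Lemma~\ref{lem:second}, and bound $\tau_{ij}^{2-q}$ by the sum of $\tau^{2-q}$ over the four corners. The norm $\|\partial_i\partial_jg_j\|$ is invariant under $\sigma_i$ and $\sigma_j$. By Lemma~\ref{lem:square}, the four corners make equal contributions to the weighted expectation. With $r_{ij}\le e^{3b}$ and~\eqref{eq:holder}, we obtain
\[
\sum_{i\ne j}\E\bigl[r_{ij}\|\partial_i\partial_jg_j\|^2\tau_{ij}^{2-q}\bigr]\le4e^{3b}\,\E\bigl[V_2\,\tau(S)^{2-q}\bigr]\le4e^{3b}(8p)^{1-2/p}\|V_2^{1/2}\|_p^2.
\]
Cauchy--Schwarz and the weighted estimate of Lemma~\ref{lem:second} now give
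\[
T_2\le\tfrac14\sqrt{8p}\cdot2e^{3b/2}\sqrt{8p}\,\|V_2^{1/2}\|_p=4e^{3b/2}p\,\|V_2^{1/2}\|_p.
\]
Adding the bounds on $T_1$ and $T_2$ proves~\eqref{eq:main}.
\end{proof}

\subsection{Consequences of the concentration theorem}
We first check that Theorem~\ref{thm:main} contains \citet[Theorem~1]{nn2}, up to the constant. Suppose that the coordinates are independent, that $\E[g_i\mid Z_i]=\E[g_i\mid S_{-i}]=0$, and that changing coordinate $j\ne i$ changes $g_i$ by at most $\Omega_{ij}$. Then $V_2\le4\|\Omega\|_F^2$. Conditional on $Z_i$, the Hilbert-space Azuma inequality of \citet{pinelis} gives $\|g_i\|_p^2\lesssim p\sum_j\Omega_{ij}^2$. Hence $\|V_1\|_{p/2}\le4\sum_i\|g_i\|_p^2\lesssim p\|\Omega\|_F^2$, and~\eqref{eq:main} gives $\|\sum_ig_i\|_p\lesssim p\|\Omega\|_F$.

Conditioning extends the theorem to unbounded interactions and hard constraints.

\begin{corollary}\label{cor:classes}
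Let $\nu$ be any law on a product of standard Borel spaces, and partition the coordinates into classes $I_1,\ldots,I_m$. Suppose that, for each $k$, the conditional law of $(Z_i)_{i\in I_k}$ given the other coordinates almost surely has the form~\eqref{eq:gibbs}, with parameters at most $b$ and $\Lambda$. Then~\eqref{eq:main} holds with its right side multiplied by $m$, and with $V_2$ summed only over pairs in a common class.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to $\sum_{i\in I_k}(g_i-\E[g_i\mid S_{-i}])$ conditional on the coordinates outside $I_k$. The conditional square functions are at most $V_1$ and $V_2$. Take the $L_p$ norm of the conditional bound and sum over $k$.
\end{proof}

For a law with the global Markov property on a graph, the coordinates in each color class of a proper coloring are conditionally independent. Corollary~\ref{cor:classes} then applies with $b=0$, $\Lambda=1$ and $m$ the chromatic number.

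\section{Sharpness of the concentration bound}\label{sec:sharp}
The linear growth of the second coefficient in~\eqref{eq:main} is already necessary for independent signs. To see this, take $g_i=Z_i\sum_{j\ne i}Z_j$. Then $V_2=4n(n-1)$ is deterministic, while $G/n$ and $V_1^{1/2}/n$ converge, with all moments, to $X^2-1$ and $\sqrt2|X|$ for a standard Gaussian $X$. The left side of~\eqref{eq:main} and both terms on its right side are therefore of order $pn$ for large $n$, so the overall growth in $p$ cannot be reduced; see also \citet[Proposition~2]{nn2}.

We now show that the factor $\sqrt{\Lambda p}$ cannot be improved. The example is the antiferromagnetic Curie--Weiss model with $g_i=Z_i$, for which $V_1\le4n$ and $V_2=0$.

\begin{proposition}\label{prop:lower}
Let $\theta\ge1$ and $p\ge2$ satisfy $\theta p\le n/16$. On $\{-1,1\}^n$, let $\nu(s)$ be proportional to $\exp(-\theta m^2/(8n))$, where $m=\sum_iz_i$. Then $b\le1$ and $\Lambda\le3\theta$. Moreover, for a universal constant $c>0$,
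\[
\mathbb P\left\{\sum_{i=1}^n\bigl(Z_i-\E[Z_i\mid S_{-i}]\bigr)\ge\frac{\sqrt{\theta pn}}{16}\right\}\ge ce^{-5p}.
\]
\end{proposition}
\begin{proof}
Here $B_{ij}=-\theta(z_i-z_i')(z_j-z_j')/(4n)$. Thus $b\le\theta/n\le1$, $\kappa\le\theta$ and $\rho^2\le\theta^2/n\le\theta$. The sum in the statement equals
\[
G=m+\sum_{i=1}^n\tanh\frac{\theta(m-z_i)}{4n}.
\]
Put $v=\sqrt{n/\theta}\ge4\sqrt p$ and $I=[\sqrt p\,v,2\sqrt p\,v]\subseteq[8,n/2]$. For $m\in I$ we have $m-z_i\ge m/2$ and $\theta m/(8n)\le1/16$. Therefore
\[
G\ge n\tanh\frac{\theta m}{8n}\ge\frac{\theta m}{16}\ge\frac{\sqrt{\theta pn}}{16}.
\]

The probability of a value $m$ is proportional to $P_me^{-m^2/(8v^2)}$, where $P_m=2^{-n}\binom n{(n+m)/2}$. For values of the correct parity in $[-n,n]$, Stirling's formula gives $n^{-1/2}e^{-m^2/n}\lesssim P_m\lesssim n^{-1/2}$. The total weight is thus at most a constant times $v/\sqrt n$. The interval $I$ contains at least $v/4$ such values. Since $v^2\le n$, each has weight at least a constant times $e^{-5p}/\sqrt n$. Hence $\mathbb P\{m\in I\}\gtrsim e^{-5p}$.
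\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Generalization under stability}
Let $\mathcal Z_i=\mathcal Z$ for all $i$, and let $\nu$ have the form~\eqref{eq:gibbs}. For a bounded measurable map $F:\mathcal Z^n\times\mathcal Z\to\Hs$, put
\[
\Delta(s)=\frac1n\sum_{i=1}^n\E'[F(s,z_i')-F(s,z_i)],\qquad\varsigma(s)^2=\frac1n\sum_{i=1}^n\E'\|F(s,z_i')-F(s,z_i)\|^2.
\]
We assume that there are measurable functions $\gamma_j$ such that, for all $s$, $s'$ and $j$,
\begin{equation}\label{eq:stab}
\sup_z\|F(s,z)-F(s^{(j)},z)\|\le\gamma_j(s,z_j'),\qquad\frac1n\sum_{j=1}^n\E'\gamma_j(s,z_j')^2\le\gamma^2.
\end{equation}
Uniform $\gamma$-stability implies~\eqref{eq:stab}. The condition also allows a few influential observations whose positions vary with the sample.

\begin{corollary}\label{cor:gen}
Under~\eqref{eq:stab}, for every $p\ge2$,
\[
\|\Delta(S)\|_p\le24e^{4b}\gamma p+16e^{3b}\sqrt{\frac{\Lambda p}n}\,\|\varsigma(S)\|_p.
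\]
\end{corollary}

For $F(s,z)=\ell(A(s),z)\in[0,M]$ we have $\varsigma\le M$, and Markov's inequality at $p=2\log(1/\delta)$ gives~\eqref{eq:summary}. The choice $F(s,z)=\nabla\ell(A(s),z)$ gives a dimension-free bound for gradients. As in \citet[Section~6.2]{nn2}, randomized algorithms that are stable in mean square are covered by taking $\Hs$ to be a space of square-integrable functions of the seed.

\begin{corollary}\label{cor:sharp}
Let $\Lambda_0\ge1$, $M>0$, $\gamma\ge0$ and $p\ge2$. Then
\[
\sup\bigl\|R_S(A(S))-\Remp(A(S))\bigr\|_p\asymp\min\left\{M,\ \gamma p+M\sqrt{\frac{\Lambda_0p}n}\right\}.
\]
The supremum is over laws~\eqref{eq:gibbs} with $b\le1$ and $\Lambda\le\Lambda_0$, losses with values in $[0,M]$, and uniformly $\gamma$-stable algorithms.
\end{corollary}

\subsection{Strongly convex empirical risk minimization}
Let $\mathcal W$ be a nonempty closed convex subset of a separable Hilbert space. Assume that $\ell$ is bounded and measurable, and that each $\ell(\cdot,z)$ is $\lambda$-strongly convex and $L$-Lipschitz on $\mathcal W$.

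\begin{corollary}\label{cor:erm}
For every law~\eqref{eq:gibbs}, with probability at least $1-\delta$,
\[
R_S(\widehat w_S)-\min_{w\in\mathcal W}R_S(w)\lesssim e^{9b}\,\frac{\Lambda L^2\log(1/\delta)}{\lambda n}.
\]
\end{corollary}

For $b\le1$ this order is attained. Take the law of Proposition~\ref{prop:lower}, put $c_0=L/(2\lambda)$, and let $\ell(w,z)=\frac\lambda2(w-c_0z)^2$ on $\mathcal W=[-c_0,c_0]$. The excess risk equals $L^2G^2/(8\lambda n^2)$. With probability at least $ce^{-5p}$, it is at least a constant times $\theta L^2p/(\lambda n)$.

\subsection{Meyer's inequality on Poisson space}
Let $\eta$ be a Poisson process with $\sigma$-finite intensity $\mu$ on a standard Borel space $\mathbb X$. Write $\eta\pm x$ for the configuration with a point at $x$ added or removed. For a measurable $\Hs$-valued integrand $u$ with $\E\int\|u(x,\eta)\|\,\mu(\mathrm dx)<\infty$, the Kabanov--Skorokhod integral is
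\[
\dv u=\int u(x,\eta-x)\,\eta(\mathrm dx)-\int u(x,\eta)\,\mu(\mathrm dx).
\]
No adaptedness is assumed. Let $D_yu(x,\eta)=u(x,\eta+y)-u(x,\eta)$.

For $p>2$, square functions taken only with respect to $\mu$ cannot control $\dv u$. If $u$ is the indicator of a set of intensity $\epsilon\to0$, then $Du=0$ and $\|u\|_{L_2(\mu)}=\epsilon^{1/2}$, while $\|\dv u\|_p$ is of order $\epsilon^{1/p}$. Deletions must be counted together with insertions. For $h\ge0$, define
\[
(\mathsf I_xh)(\eta)=\int h(x,\eta-x)\,\eta(\mathrm dx)+\int h(x,\eta)\,\mu(\mathrm dx),
\]
and set $W_1=\mathsf I_x\|u(x,\cdot)\|^2$ and $W_2=\mathsf I_x\mathsf I_y\|D_yu(x,\cdot)\|^2$.

\begin{corollary}\label{cor:poisson}
For every $p\ge2$,
\[
\|\dv u\|_p\le16\sqrt p\,\bigl\|W_1^{1/2}\bigr\|_p+6p\,\bigl\|W_2^{1/2}\bigr\|_p.
\]
\end{corollary}

By the Mecke formula, $\E W_1=2\E\|u\|_{L_2(\mu)}^2$ and $\E W_2=4\E\|Du\|_{L_2(\mu\otimes\mu)}^2$. At $p=2$ the corollary is therefore the classical Sobolev bound, up to a constant.

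\phantomsection
\appendix
\section{Proofs for Section~\ref{sec:apps}}\label{app:proofs}

\subsection{Proof of Corollary~\ref{cor:gen}}
Apply Theorem~\ref{thm:main} to $g_i(s)=F(s,z_i)$. We have
\[
\partial_ig_i=[F(s,z_i)-F(s,z_i')]+[F(s,z_i')-F(s^{(i)},z_i')],
\]
and the second bracket has norm at most $\gamma_i(s,z_i')$. Hence
\[
\|G+n\Delta\|\le n\gamma,\qquad V_1^{1/2}\le\sqrt n\,(\varsigma+\gamma).
\]
Similarly,
\[
\partial_i\partial_jg_i=[F(s,z_i)-F(s^{(j)},z_i)]-[F(s^{(i)},z_i')-F(s^{(ij)},z_i')]
\]
has norm at most $\gamma_j(s,z_j')+\gamma_j(s^{(i)},z_j')$. By Lemma~\ref{lem:square}, $\nu_j^s\le e^{2b}\nu_j^{s^{(i)}}$. Using~\eqref{eq:stab} at $s$ and at each $s^{(i)}$, we obtain $V_2^{1/2}\le(1+e^b)n\gamma$.

Finally, $\Lambda\le1+nb+nb^2\le ne^{2b}$. Substitution in~\eqref{eq:main} gives
\[
\|\Delta\|_p\le\bigl(1+16e^{4b}\sqrt p+12e^{4b}p\bigr)\gamma+16e^{3b}\sqrt{\Lambda p/n}\,\|\varsigma\|_p.
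\]
For $p\ge2$, the coefficient of $\gamma$ is at most $24e^{4b}p$.\qed

\subsection{Proof of Corollary~\ref{cor:sharp}}
The upper bound follows from Corollary~\ref{cor:gen} and $|\Delta|\le M$. For independent and identically distributed data, \citet[Corollary~8]{nn2} show that the supremum is of order $\min\{M,\gamma p+M\sqrt{p/n}\}$. This proves the lower bound if $\Lambda_0\le3$ or $p>n/16$.

Otherwise, apply Proposition~\ref{prop:lower} with $\theta=\min\{\Lambda_0/3,n/(16p)\}\ge1$, a constant algorithm, and $\ell(w,z)=M(1+z)/2$. The gap has absolute value $M|G|/(2n)$. Its $L_p$ norm is therefore at least a constant times
\[
M\sqrt{\theta p/n}\asymp\min\{M,M\sqrt{\Lambda_0p/n}\}.
\]
The larger of the two lower bounds has the required order.\qed

\subsection{Proof of Corollary~\ref{cor:erm}}
Let $\mathrm P_s=\frac1n\sum_i\nu_i^s$, let $w_s^\star$ minimize $R_s$, and put $\mathcal E(s)=R_s(\widehat w_s)-R_s(w_s^\star)$. We apply Corollary~\ref{cor:gen} to
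\[
F(s,z)=\ell(\widehat w_s,z)-\ell(w_s^\star,z).
\]
The empirical mean of $F(s,\cdot)$ is nonpositive, so $0\le\mathcal E\le\Delta$. Strong convexity gives
\begin{equation}\label{eq:local}
\varsigma\le2L\|\widehat w_s-w_s^\star\|\le2L\sqrt{2\mathcal E/\lambda}.
\end{equation}

We next verify~\eqref{eq:stab}. Replacing one observation changes $\Remp$ by a $2L/n$-Lipschitz function, so $\|\widehat w_s-\widehat w_{s^{(j)}}\|\le4L/(\lambda n)$.

To treat $w_s^\star$, extend each loss to a convex $L$-Lipschitz function on the whole space by $w\mapsto\inf_{y\in\mathcal W}\{\ell(y,z)+L\|w-y\|\}$. On a separable space, every subgradient of an integral of such functions is the integral of a measurable selection of their subgradients \citep[Theorem~2.7.2]{clarke}. Fix $s$. Optimality of $w_s^\star$ then provides a measurable map $\zeta$, with $\zeta(z)\in\partial\ell(w_s^\star,z)$ for $\mathrm P_s$-almost every $z$, such that
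\[
\|\zeta\|\le L,\qquad\Bigl\langle\int\zeta\,\mathrm d\mathrm P_s,\,w-w_s^\star\Bigr\rangle\ge0\quad\text{for all }w\in\mathcal W.
\]
The measures $\mathrm P_s$ and $\mathrm P_{s^{(j)}}$ are equivalent. For $w=w_{s^{(j)}}^\star$, strong convexity and the subgradient inequality give
\[
\frac\lambda2\|w_s^\star-w\|^2\le R_{s^{(j)}}(w_s^\star)-R_{s^{(j)}}(w)\le\Bigl\langle\int\zeta\,\mathrm d(\mathrm P_{s^{(j)}}-\mathrm P_s),\,w_s^\star-w\Bigr\rangle.
\]
By Lemma~\ref{lem:square}, the last integral equals $\frac1n\sum_{i\ne j}\E_i'[(a_{ji}-1)\zeta(z_i')]$. The field $(\zeta(z_i'))_i$ has length at most $L\sqrt n$, so Lemma~\ref{lem:kernel} yields
\[
\Bigl(\frac1n\sum_j\E'\|w_s^\star-w_{s^{(j)}}^\star\|^2\Bigr)^{1/2}\le\frac{12e^{5b}\Lambda L}{\lambda n}.
\]
Thus~\eqref{eq:stab} holds with $\gamma=16e^{5b}\Lambda L^2/(\lambda n)$.

Put $x=\Lambda L^2p/(\lambda n)$. Corollary~\ref{cor:gen} and~\eqref{eq:local} imply
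\[
\|\mathcal E\|_p\lesssim e^{9b}x+e^{3b}\sqrt{x\,\|\mathcal E\|_p}.
\]
Since $\mathcal E$ is bounded, it follows that $\|\mathcal E\|_p\lesssim e^{9b}x$. Markov's inequality at $p=2\log(1/\delta)$ completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:poisson}}
Suppose first that $u$ is bounded and $t=\mu(\mathbb X)$ is finite and positive. For $n>t$, let $Z_1,\ldots,Z_n$ be independent in $\mathbb X\cup\{o\}$, with law $\mu/n$ on $\mathbb X$ and mass $1-t/n$ at the empty state $o$. Let $\eta_n$ be the configuration of the nonempty coordinates, let $N$ be their number, and let $\eta_{n,-i}$ omit coordinate $i$. Put $g_i=u(Z_i,\eta_{n,-i})$, with $u(o,\cdot)=0$. Implied constants below may depend on $t$ and $\sup\|u\|$.

Since $\eta_{n,-i}=\eta_n$ for all but $N$ indices,
\[
\sum_i\D_ig_i=(\dv u)(\eta_n)+O(N/n).
\]
Resampling a coordinate can change the configuration in three ways:
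\begin{itemize}
\item it deletes a given point, with probability $1-t/n$;
\item it inserts a point, with total intensity $(1-N/n)\mu$;
\item it moves a point, with total mass $Nt/n$.
\end{itemize}
If coordinate $i$ inserts or deletes $x$, then $\|\partial_ig_i\|=\|u(x,\eta_{n,-i})\|$. If, in addition, coordinate $j$ inserts or deletes $y$, then $\|\partial_i\partial_jg_i\|$ is the norm of $D_yu(x,\cdot)$ at the configuration that omits both coordinates. Summing over the possible changes gives
\[
V_k=W_k(\eta_n)+O\bigl((1+N)^3/n\bigr),\qquad k=1,2.
\]

Given the number of points, $\eta_n$ and $\eta$ have the same law. The density of the law of $\eta_n$ with respect to that of $\eta$ is thus a ratio of binomial and Poisson probabilities. It is at most $e^t$ and tends to one pointwise. The quantities $\dv u$, $W_1$ and $W_2$ are bounded by polynomials in $N$. We may therefore apply Theorem~\ref{thm:main} with $b=0$ and $\Lambda=1$ and let $n\to\infty$ by dominated convergence.

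In general, choose sets $\mathbb X_k\uparrow\mathbb X$ of finite intensity. Let $u_k(x,\eta)$ be $\mathbf1_{\mathbb X_k}(x)$ times the projection of $u(x,\eta)$ onto the ball of radius $k$. Apply the first case to $u_k$ on $\mathbb X_k$, conditional on the points outside $\mathbb X_k$. The projection is $1$-Lipschitz and fixes zero, so the resulting square functions are at most $W_1$ and $W_2$. By the Mecke formula,
\[
\E\|\dv u_k-\dv u\|\le2\,\E\int\|u_k-u\|\,\mathrm d\mu\longrightarrow0.
\]
Fatou's lemma along an almost surely convergent subsequence finishes the proof.\qed

\section{Summary of bounds and assumptions}
The table compares our bounds with the sharp results for independent data. Universal constants are omitted, and the last column assumes $b\le1$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.2\textwidth}>{\raggedright\arraybackslash}p{0.35\textwidth}>{\raggedright\arraybackslash}p{0.37\textwidth}@{}}
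\hline
&\citet{nn2}&\textbf{This paper}\\
\hline
Law of the sample&independent&Gibbs, with any value of $\Lambda$\\
Sensitivities&deterministic bounds $\Omega_{ij}$&random, controlled in $L_p$\\
Moment bound&$p\|\Omega\|_F$, under double centering&$\sqrt{\Lambda p}\,\|V_1^{1/2}\|_p+p\,\|V_2^{1/2}\|_p$\\
Generalization&$\gamma\log(1/\delta)+M\sqrt{\log(1/\delta)/n}$&$\gamma\log(1/\delta)+M\sqrt{\Lambda\log(1/\delta)/n}$\\
Strongly convex ERM&$L^2\log(1/\delta)/(\lambda n)$&$\Lambda L^2\log(1/\delta)/(\lambda n)$\\
\hline
\end{tabular}
\end{center}

\end{document}
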